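# Fast Sensing Shrinks, but Cannot Remove, the Logarithmic Delay of Monotone Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queueing delays of Aloha and Carrier Sense Multiple Access (CSMA) are usually compared for a given backoff function and under a decoupling approximation. In this paper, the delay is minimized over all non-increasing backoff functions, with no approximation. The model has $n$ buffered nodes with symmetric Bernoulli arrivals on a collision channel, where a failure lasts no longer than a success. At every fixed positive load, the minimum mean queueing delay is shown to be $\Omega(\log n)$, with or without sensing. A three-level backoff function, tuned to $n$ and the load, attains $O(\log n)$ for Aloha at sufficiently small constant load, and for CSMA at any load below capacity once the sensing time $\sigma$ is small enough. As $n\to\infty$ and then $\sigma\to0$, the coefficient of $\log n$ for CSMA lies between two powers of $\sigma$. For loads up to $1/2$, both exponents are of order $\gamma^{-1}\ln(e/\gamma)$, where $\gamma$ is the mean number of arrivals during one failed transmission.

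## I. Introduction

Machine-to-machine services require short delays from very large populations of uncoordinated devices. A designer of random access has three main tools for this purpose. Nodes may sense the channel, they may establish a connection before sending data, and they may back off after failures. Zhao and Dai [1] placed all three in one model and asked how short the sensing time must be for CSMA to have a lower mean queueing delay than Aloha.

Their answer depends strongly on the backoff function. In their results, replacing constant backoff by binary exponential backoff lowers the optimized delay and also reduces the benefit of sensing. This leaves the underlying question open. *How small can backoff alone make the delay, and is sensing still useful once backoff is optimal?*

### A. Delay Analysis of Backoff Schemes

*1) Fixed-Point Analysis:* In [1]–[3], each transmission is assumed to succeed with a common probability, obtained from a fixed-point equation. This gives explicit formulas, but they cannot be optimized freely over the backoff function.

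For example, consider connection-free Aloha with binary exponential backoff, initial probability 1, and cutoff phase a large multiple of $\ln n$. At loads below $\frac34\ln\frac43$, the formulas in [1, Sec. IV] declare the network unsaturated and predict a delay that stays bounded as $n\to\infty$. Theorem 1 below shows that this is impossible. Other failures of decoupling, in saturated networks, are studied in [4].

*2) Exact Analysis:* With an infinite population, Aldous [5] proved that binary exponential backoff is unstable at every positive load. Goldberg and Lapinskas extended this to monotone backoff functions [6], and then to all backoff functions [7]. These results do not concern the delay of a finite network, where stable backoff functions exist and may depend on $n$.

With $n$ queues, Håstad, Leighton and Rogoff [8] proved that superlinear polynomial backoff is stable at every load below 1, but its delay is at least polynomial in $n$. Raghavan and Upfal [9] obtained delay $O(\log n)$, and Goldberg *et al.* [10] obtained constant delay. Both use protocols that keep more state than a failure count. The lower bound for backoff-style protocols in [9] requires a high load. To our knowledge, neither a logarithmic upper bound for a pure backoff function nor a logarithmic lower bound at arbitrarily small load has been published.

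### B. Our Contributions

We work with the exact dynamics of the model in [1], and minimize over all non-increasing backoff functions.

1. At every fixed positive load, the minimum mean queueing delay is $\Omega(\log n)$ (Theorem 1).
2. It is $O(\log n)$ if the load is below capacity and sufficiently few packets arrive per idle slot (Theorem 2).
3. At every load below capacity, in the large-network limit, sufficiently fast sensing improves on the best sensing-free backoff by at least a power of $1/\sigma$. The exponent grows without bound as collisions become shorter (Corollary 1).

The lower bound builds on Aldous's idea of a self-sustaining jam [5]. Splitting the arrivals into two streams, and bounding windows through collisions with first attempts, both appear in [6]. Our additional step is to let one stream repair the occasional failures of the other's jam, at a controlled cost in probability. In the upper bound, the pairing of a fast normal mode with a rarely needed slow recovery follows [9], [10]. The use of deep backoff as admission control is related to [4], and the exponential drift method is that of Hajek [11].

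Section II describes the model. Sections III and IV establish the two bounds, Section V compares Aloha with CSMA, and Section VI concludes. The lemmas are proved in the appendices.

## II. System Model

There are $n$ nodes with infinite buffers. In each time slot, each node independently receives a packet with probability $\lambda/n$. The *stage* of a packet is the number of failures it has experienced. A *backoff function* is a sequence $1\ge q_0\ge q_1\ge\cdots>0$, which may depend on $n$ and on all other parameters.

### A. Sensing and Connection Establishment

Time is divided into *rounds*. At the start of a round, each head-of-line (HOL) packet at stage $k$ is transmitted independently with probability $q_k$. The round is

- *idle*, lasting one slot, if no packet is transmitted;
- a *success*, lasting $d_S$ slots, if exactly one is transmitted;
- a *collision*, lasting $d_F$ slots, otherwise.

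We assume $1\le d_F\le d_S$. Arrivals join their queues at the end of the round. "Time $t$" means the start of round $t$.

Let successful and failed transmissions take $t_S$ and $t_F\le t_S$ time units, including overhead. The schemes of [1] are then as follows, with $t_S/t_F$ an integer for Aloha.

| Scheme | Slot length | $d_S$ | $d_F$ |
|---|---|---|---|
| Aloha | $t_F$ | $t_S/t_F$ | $1$ |
| CSMA | $\sigma$ | $1+\lceil t_S/\sigma\rceil$ | $1+\lceil t_F/\sigma\rceil$ |

With connection-free access, $t_F$ is equal or close to $t_S$. With connection-based access, only requests collide and $t_F$ is smaller.

### B. Minimum Mean Queueing Delay

Let $\overline T$ be the steady-state mean number of slots from the arrival of a packet to its delivery. Set $\overline T=\infty$ if there is no stationary distribution. Let $\overline T_n^*$ be the infimum of $\overline T$ over all backoff functions.

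Let $\Phi$ be the total backlog at the start of a round, $d$ the length of that round, and $p_S,p_F$ the stationary probabilities of success and collision. If $\overline T<\infty$, flow balance and Little's law give

$$p_S=\lambda\,\mathbb E d,\qquad \overline T-d_S\le\frac{\mathbb E[\Phi d]}{\lambda\,\mathbb E d}\le\overline T. \tag{1}$$

In particular, $\lambda d_S\le1$ and $\mathbb E\Phi\le\overline T$.

Throughout, $\lambda,d_S,d_F$ are fixed as $n\to\infty$. The notation $O(\cdot)$, $o(\cdot)$ and "large $n$" may depend on these parameters. It does not depend on the choice of backoff function.

## III. Lower Bound on Minimum Mean Queueing Delay

Let $\kappa(\gamma)=\gamma^{-1}\ln(e/\gamma)$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For each $\gamma\in(0,1]$ there is $c(\gamma)>0$ such that, if $\lambda d_F\ge\gamma$, then for large $n$,*

$$\overline T_n^*\ge c(\gamma)\,\lambda^{C_0\kappa(\gamma)}\ln n .$$

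In this section and Appendix A, positive constants $C,c$ depend only on $\gamma$. Fix a backoff function. We may assume $\overline T\le\ln n$. Put

$$W_k=1/q_k,\qquad H_k=\sum_{i<k}W_i,\qquad \varepsilon=\frac{\gamma}{1200},\qquad m=\Big\lceil\frac{3200}{\gamma}\ln\frac8\varepsilon\Big\rceil .$$

### A. Probability of a Long Jam

Start from a state with at least $n/2$ empty nodes, and condition on round 0 being a success. A *jam of length $t$* occurs if, for every $u\le t$, at most $2\varepsilon u$ of rounds $1,\dots,u$ are not collisions. Let $\pi(t)$ be the infimum of its probability over such states.

Stability requires long jams to be rare.

**Lemma 1.** *For large $n$, $t\,\pi(t)\le10/\gamma$ for all $t\ge1$.*

However, long jams are rare only if some windows are large.

**Lemma 2.** *There are $C_1,c_1>0$ such that, for $k_*\ge m$ and $t\le n^{1/4}$,*

$$\pi(t)\ge e^{-C_1H_{k_*+m}}(\lambda/16)^{2\lfloor2V\rfloor}-O(n^{-1/2}),$$

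*where*

$$V=C_1\sum_{k\ge k_*:\ H_{k+m}<t}\min(W_{k+m},t)\,e^{-c_1H_k}.$$

Large windows, in turn, cost delay.

**Lemma 3.** *Let $\omega\ge2$, and suppose $W_k\le\omega$ for $k<k_0$. Put $D_k=(2\omega)^{k_0}(16/\lambda)^{k-k_0+2}$. For large $n$, every $k\ge k_0$ with $H_k\le n^{1/5}$ satisfies $\min(W_k,n^{1/5})\le3\overline TD_k$.*

### B. Proof of Theorem 1

Lemmas 1 and 2 give, for $k_*\ge m$ and $t\le n^{1/4}$,

$$\ln t\le CH_{k_*+m}+2\lfloor2V\rfloor\ln(16/\lambda). \tag{2}$$

Let $\omega=\max\{2,c_1^{-1}\ln(32/\lambda)\}$, and let $k_0$ be the first index with $W_{k_0}>\omega$. We apply (2) twice.

*First, $k_0\le C\ln\omega$.* Choose $k_*$ with $m\le k_*\le C\ln\omega$ and $C_1\omega\sum_{k\ge k_*}e^{-c_1k}<1/4$. Let $k_1=R(k_*+m)$ for a large integer $R=R(\gamma)$, and suppose that $k_0>k_1+m$.

Take $t=\lfloor e^{c_1H_{k_1}/2}\rfloor$. This is bounded independently of $n$, because $H_{k_1}\le\omega k_1$. Since $H_k\ge k$, the terms of $V$ with $k<k_1$ sum to less than $1/4$. The others sum to at most $Cte^{-c_1H_{k_1}}<1/4$. Thus $\lfloor2V\rfloor=0$.

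Monotonicity gives $H_{k_1}\ge RH_{k_*+m}$. So (2) yields $\ln t\le CH_{k_1}/R$, which is false for large $R$.

*Second,* take $k_*=k_0+m$ and $t=\lfloor n^{1/5}\rfloor$. Since $\overline T\le\ln n$, Lemma 3 applies successively to $k=k_0,\dots,k_0+2m$. It gives $H_{k_0+2m}\le C\overline TD_{k_0+2m}$.

For $k\ge k_0$ we have $H_k\ge\omega(k-k_0)$, and so $e^{-c_1H_k}\le(\lambda/32)^{k-k_0}$. By Lemma 3 again,

$$V\le C\overline TD_{k_0+m}\sum_{i\ge0}2^{-i}.$$

Substituting into (2),

$$\ln n\le C\overline T(2\omega)^{k_0}\lambda^{-2m-2}\ln(16/\lambda)\le C\overline T\lambda^{-2m-3}.$$

The last step uses $(2\omega)^{k_0}\le e^{C\ln^2\omega}$ and $\omega\le C\ln(32/\lambda)$. Finally, $2m+3\le C_0\kappa(\gamma)$. ∎

## IV. Upper Bound on Minimum Mean Queueing Delay

For $0<\gamma\le\rho<1$, define

$$J(\rho,\gamma)=z\max\{4,\ln z\},\qquad z=\frac{1-\rho}{2\gamma}.$$

**Theorem 2.** *Let $0<\gamma\le\rho<1$, and let $j$ be an integer with $0\le j<J(\rho,\gamma)$. There are $\lambda_0,C>0$, depending only on $(\rho,\gamma,j)$, with the following property. If $0<\lambda\le\lambda_0$, $\lambda d_S\le\rho$ and $\lambda d_F\le\gamma$, then for large $n$,*

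$$\overline T_n^*\le C\lambda^j\ln n .$$

In this section and Appendices B and C, constants $C,c$ depend only on $(\rho,\gamma,j)$.

### A. Three-Level Backoff

We use

$$q_k=\begin{cases}1/w,&k<j,\\ 1/M,&j\le k<K,\\ n^{-4},&k\ge K,\end{cases}\qquad w=\lceil\lambda^jM\rceil, \tag{3}$$

where $M$ and $K$, both of order $\ln n$, are specified below.

A nonempty node is *fast*, *slow* or *asleep* according to these three cases. Fast and slow nodes are *active*, and $A$ is their number. A sleeping node *wakes* when it succeeds. Let $G(t)$ be the sum of all transmission probabilities at time $t$, and put $y_t=\min(G(t),1)$.

The fast stages deliver nearly all packets. The slow stages make congestion polynomially unlikely. Sleeping ensures recovery when congestion does occur.

We need $a>0$ and $\delta\in(0,1]$ such that $1-j\delta\ge\rho+a$ and, for every Poisson variable $X$ with positive mean,

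$$\gamma\Pr(X\ge2)<a\Pr(X=1)+\delta\,\mathbb E[X;X\ge2]. \tag{4}$$

If $j<4z$, take $\delta=\gamma/2$ and $a=1-\rho-j\delta$. Otherwise $\ln z>4$, and we take $a=\gamma z$ and $\delta=\gamma/\ln z$. In that case the first term on the right of (4) suffices when $\mathbb EX\le\ln z$, and the second when $\mathbb EX>\ln z$.

Give a packet at stage $k$ the *weight* $1-\delta\min(k,j)\in[a,1]$.

**Lemma 4.** *There are $\theta\in(0,1]$, $x_0\in(0,1/100]$ and $C_2,c_2>0$ with the following property for large $n$. In any state, let $\mathcal J$ be a set of active nodes, at most $x_0M$ of them slow. Let $G_{\mathcal J}$ and $G'$ be the total transmission probabilities inside and outside $\mathcal J$. Let $\Delta$ be the number of arrivals to the network in the next round, minus the weight lost in that round by packets in $\mathcal J$. Then*

$$\mathbb Ee^{\theta\Delta}\le\exp\big(C_2\lambda+C_2\min(G',1)-c_2\min(G_{\mathcal J},1)\big).$$

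### B. Recovery from an Arbitrary State

"W.h.p." means with probability $1-O(n^{-50})$, uniformly in the initial state and simultaneously for all times up to $n^5$.

An interval of rounds is *$x$-calm* if $A\le xM$ throughout it and every subinterval $I$ satisfies $\sum_{t\in I}y_t\le x(|I|+M)$.

An *active period* of a node is a maximal sequence of consecutive rounds at whose starts it is active. Given a time $s$, an active node is *$s$-light* if its current active period began after $s$ with an arrival at an empty queue. Other active nodes are *$s$-heavy*.

**Lemma 5.** *For each $x\in(0,x_0]$ there is $x'\in(0,x)$ with the following property. Suppose $\lambda\le x'$ and $M/\ln n$ exceeds a constant depending only on $(x,\rho,\gamma,j)$. Then w.h.p. every interval $[s,t]$ throughout which at most $x'M$ nodes are $s$-heavy is $x$-calm.*

The parameters are chosen in the following order, with primes as in Lemma 5:

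$$K=\Big\lfloor\frac{\ln n}{\ln(2/x_0')}\Big\rfloor,\quad x_1=(x_0'/2)^{101},\quad g=\frac{x_1'}{50},\quad B=\lfloor gn^4\rfloor,\quad N=nB.$$

Next, $M=\lceil C\ln n\rceil$ with $C$ sufficiently large. Finally, $\lambda_0$ is taken sufficiently small.

Call a state *regular* if no node is asleep, $A\le x_1M$, and $\Phi\le A+200$.

**Lemma 6.** *W.h.p., either $\Phi(N)\le\Phi(0)-cB$ or the state at time $N$ is regular.*

### C. Proof of Theorem 2

*1) Stability:* Merge all stages $k\ge K$, so that $\{\Phi\le M\}$ is a finite set. The empty state is reachable from every state.

Let $X=(\Phi-M)^+$. By Lemma 6, $X(N)\le(X(0)-1)^+$ w.h.p. Also $X(N)\le X(0)+nd_SN$ always. Hence

$$\mathbb E[X(N)^2\mid\text{initial state}]\le X(0)^2-X(0)/2+O(n^{-38}).$$

Foster's criterion gives positive recurrence. Moreover, if a nonnegative function has drift at most $-f+b$ with $f\ge0$, then the stationary mean of $f$ is at most $b$ [12, Thm. 14.3.7]. Thus $\mathbb EX=O(n^{-38})$ in steady state.

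When $\Phi(0)\le M$, the first alternative of Lemma 6 is impossible. The stationary state is therefore regular with probability $1-O(n^{-38})$.

Call an event *negligible* if its stationary probability is $O(n^{-b})$ for some $b>0$, which may depend on $\lambda$. Since $\Phi\le M+X$, such an event contributes $o(1)$ to $\mathbb E\Phi$ and to $\mathbb E[\Phi d]$.

*2) Level of contention:* Let $P$ be the total weight. In a regular state $G\ge(P-200)/M$. Apply Lemma 4 to all active nodes. It shows that $e^{\theta P}$ contracts in expectation by the factor $e^{-\lambda}$ whenever $P\ge C\lambda M$. In every state it grows in expectation by at most the factor $e^2$. Iterating over $M^2$ rounds gives

$$\mathbb E\big[e^{\theta P(M^2)};\ \text{regular throughout}\big]\le e^{\theta M-\lambda M^2}+\frac{e^{2+\theta C\lambda M}}{1-e^{-\lambda}} .$$

By Markov's inequality, $P>2C\lambda M$ is negligible. So $A\le C\lambda M$ outside a negligible event, with a new constant.

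If $j\ge1$, repeat this argument for the total weight $U$ of all packets at stages below $j$. Take $\mathcal J$ to be the fast nodes, and restrict to regular states with $A\le C\lambda M$. There $G'\le C\lambda$ and $G_{\mathcal J}\ge(U-200)/w$. Hence at most $C\lambda w$ nodes are fast, outside a negligible event.

It follows that $G\le C\lambda$ outside a negligible event.

*3) Mean delay:* When $G\le C\lambda$, the conditional mean of $d$ is at most $1+Gd_S\le C$, and an attempt fails with probability at most $C\lambda$. Let $f_k$ be the stationary rate per round at which HOL packets enter stage $k$. Then

$$f_0\le C\lambda+o(1),\qquad f_{k+1}\le C\lambda f_k+o(1)\quad(k<j).$$

The mean number of nodes at stage $k<j$ is $wf_k$. Successes of slow nodes occur at rate at most $f_j$, so the mean number of slow nodes is at most $2Mf_j+o(M)$. Consequently

$$\mathbb E[\Phi d]\le C(\lambda w+\lambda^{j+1}M)+o(M),$$

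and (1) gives $\overline T\le C\lambda^j\ln n$. ∎

## V. Sensing-Free Versus Sensing-Based Access under Optimal Backoff

Let $\Lambda>0$ be the aggregate number of arrivals per unit time. The load is $\rho=\Lambda t_S$, and $\gamma=\Lambda t_F$ is the mean number of arrivals during a failed transmission. Let $\tilde T_n^A$ and $\tilde T_n^C$ be $\overline T_n^*$ multiplied by the slot length, for Aloha and CSMA respectively.

**Corollary 1.** *Fix $\Lambda,t_S,t_F$ with $\rho<1$, and write $J=J(\rho,\gamma)$.*

*(i) $\tilde T_n^A=\Omega(\log n)$. For each $\rho_0<1$ there is $\gamma_0>0$ such that $\tilde T_n^A=\Theta(\log n)$ whenever $\rho\le\rho_0$ and $\gamma\le\gamma_0$.*

*(ii) There are $\sigma_0,c,C>0$ such that, for each $\sigma\le\sigma_0$ and all large $n$,*

$$c\,\sigma^{1+C_0\kappa(\gamma)}\ln n\ \le\ \tilde T_n^C\ \le\ C\sigma^{\lceil J\rceil}\ln n, \tag{5}$$

*and $\tilde T_n^C\le C\sigma^{\lceil J\rceil}\tilde T_n^A$.*

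*(iii) If $\rho\le1/2$, both exponents in (5) are within absolute constant factors of $\kappa(\gamma)$.*

*Proof.* For Aloha, $\lambda=\gamma$. Part (i) follows from Theorem 1, and from Theorem 2 with parameters $(\rho_0,\rho_0)$ and $j=0$.

For CSMA, $\lambda=\Lambda\sigma$, $\gamma\le\lambda d_F\le\gamma+2\lambda$ and $\lambda d_S\le\rho+2\lambda$. Since $J$ is continuous, Theorem 2 applies with $j=\lceil J\rceil-1$ and slightly larger $(\rho,\gamma)$. Together with Theorem 1, this proves (ii).

If $\rho\le1/2$, then $1/(4\gamma)\le z\le1/(2\gamma)$. This gives $\kappa(\gamma)/7\le J\le2\kappa(\gamma)$, and (iii) follows because $\kappa(\gamma)\ge1$. ∎

At every load below capacity there is thus a positive sensing time below which CSMA outperforms Aloha in all sufficiently large networks, however Aloha's backoff function is chosen. Some restriction on $\sigma$ is necessary, since CSMA has infinite delay when $\sigma>(1-\rho)/\Lambda$.

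Connection establishment acts on the exponent. Fix $\rho$, and take requests so short that $J(\rho,\gamma)>1+C_0\kappa(\rho)$. By (5), connection-based CSMA then outperforms connection-free CSMA with $t_F=t_S$ by an unbounded factor, as $n\to\infty$ and then $\sigma\to0$.

## VI. Conclusion

At a fixed positive load, no non-increasing backoff function keeps the mean queueing delay bounded as the network grows. The best possible order is $\log n$ whenever the load is below capacity and idle slots are short enough. Fast sensing reduces the coefficient by a power of the sensing time, and the cost of a collision governs that power.

These results are asymptotic, and the constants have not been optimized. In particular, the proof gives a very small $\lambda_0$, so it does not supply settings for networks of the size considered in [1]. The exact exponent of $\sigma$, and the largest load at which connection-free Aloha admits logarithmic delay, remain open.

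## Appendix A: Proofs of Lemmas 1–3

### 1) Proof of Lemma 1

Scan $N$ rounds of the stationary process, with $N\to\infty$. A success outside all earlier trials *opens a trial* if at least $n/2$ nodes were empty at its start. The trial consists of the following rounds, up to the first violation of the jam condition or up to length $t$. Let $\nu$ be the expected number of trials.

A trial of length $u$ with $b$ collisions has $u-b\le2\varepsilon u+1$, so $u\le2(b+1)$. Including its opening round, it accounts for at most $\gamma b/4+3$ successes. Thus

$$p_SN\le\tfrac14\gamma p_F(N+t)+3\nu+N\Pr(\Phi>n/2).$$

By (1), $p_S\ge\gamma p_F$ and $p_S\ge\lambda$. Also $\Pr(\Phi>n/2)\le2n^{-1}\ln n$. Hence $\nu\ge p_SN/5$.

By the strong Markov property, each trial contains at least $t/2$ collisions with conditional probability at least $\pi(t)$. So $p_F(N+t)\ge\nu\pi(t)t/2$, and the lemma follows. ∎

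### 2) A Poisson coupling

Consider rounds $0,\dots,\lfloor n^{1/4}\rfloor$ and $\lceil n/2\rceil$ initially empty nodes. Draw arrivals for $d_S$ *positions* in each round, and use only those that fall within its actual length. With probability $1-O(n^{-1/2})$, none of these nodes has two potential arrivals.

Le Cam's inequality states that a sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\sum p_i^2$ of a Poisson variable with the same mean. So, at a total cost of $O(n^{-1/2})$, the potential arrivals contain two independent Poisson streams, each of mean $\lambda/4$ per position. We call them *main* and *spare*. Each of these packets that actually arrives finds an empty queue.

Attach to each packet independent geometric gaps $\xi_0,\xi_1,\dots$ with means $W_0,W_1,\dots$. They specify its attempt rounds for as long as it fails.

A packet in position 1 always arrives. A packet in positions $1,\dots,d_F$ arrives if its round is not idle. By Poisson marking, the numbers of spare first attempts in different rounds are independent. In round $u\ge1$, their mean is at least

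$$\frac\lambda8\min\Big(1,\frac u{W_0}\Big)\ \text{ from position 1},\qquad \frac\gamma8\min\Big(1,\frac u{W_0}\Big)\ \text{ from positions }1,\dots,d_F. \tag{6}$$

We also use $\Pr(\mathrm{Poisson}(\mu)\ge2)\ge\mu^2/4$ for $\mu\le1/2$.

### 3) Proof of Lemma 2

*An auxiliary process.* From each round keep one main packet in positions $1,\dots,d_F$, if there is one. This happens with probability at least $\gamma/5$.

Put $t_0=H_{k_*+m}$. For $k\ge k_*$ and $H_{k+m}<u\le H_{k+m+1}$, put $\ell(u)=\lfloor H_k/4\rfloor$. Then $\ell(u)\ge1/\varepsilon$, and $\ell$ is non-decreasing. Using the main stream only, classify rounds as *blocked* or *open*:

- Rounds $u\le t_0$ are blocked.
- A kept packet is *live* while its birth round and all its past attempt rounds are blocked.
- A round $u>t_0$ is *forced* if at least $\varepsilon\ell(u)$ of the preceding $\ell(u)$ rounds are open.
- A round $u>t_0$ is blocked if it is forced or at least two live packets transmit in it. Otherwise it is open.

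If $v$ is open, the $\ell(v)$ rounds ending at $v$ contain at most $2\varepsilon\ell(v)$ open rounds. Cover the open rounds backwards by disjoint windows of this kind. This gives two deterministic bounds:

(a) At most $2\varepsilon u$ of rounds $1,\dots,u$ are open.

(b) If $r\ge\ell(u)$, any $2r$ consecutive rounds before $u$ contain at most $6\varepsilon r$ open rounds.

*Forced rounds are rare.* Fix $u\in(H_{k+m},H_{k+m+1}]$, write $\ell=\ell(u)$, and let $v\in[u-\ell,u)$. Define the non-decreasing function $W(x)=W_i$ for $H_i<x\le H_{i+1}$. Consider the scales $r=\ell,2\ell,4\ell,\dots$ with $4r<H_{k+m}$. Each satisfies $2r\le v$.

If $H_i<4r\le H_{i+1}$, then $\xi_0+\dots+\xi_i$ has mean $H_{i+1}$ and variance at most $H_{i+1}^2$. By Cantelli's inequality, it is at least $2r$ with probability at least $1/5$. By Chernoff's bound, except with probability $e^{-\gamma r/200}$, at least $\gamma r/50$ kept packets with age in $(r,2r]$ at time $v$ have this property. Each of them is at stage at most $i$.

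An open round removes at most two packets from the live set: the one born in it and one that transmits in it. By (b), at least $\gamma r/50-12\varepsilon r=\gamma r/100$ of the packets above are live. Summing over scales, the total transmission probability of live packets at time $v$ is at least

$$\sum_r\frac{\gamma r}{100\,W(4r)}\ge\frac\gamma{400}\sum_r\int_{4r}^{8r}\frac{dx}{W(x)}\ge\frac\gamma{400}\int_{H_k}^{H_{k+m}}\frac{dx}{W(x)}=\frac{\gamma m}{400}.$$

Whenever this total is at least $\gamma m/400$, round $v$ is open with conditional probability at most $e^{-\gamma m/3200}\le\varepsilon/8$, given the past. Therefore

$$\Pr(u\text{ is forced})\le\ell\sum_re^{-\gamma r/200}+\Pr\big(\mathrm{Bin}(\ell,\varepsilon/8)\ge\varepsilon\ell\big)\le Ce^{-c_1H_k}.$$

For suitable $C_1$, the expected number of forced rounds up to $t$ is at most $V$. With probability at least $1/2$, there are at most $\lfloor2V\rfloor$ of them.

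*Realizing the process.* Condition on the main stream. Require two spare first attempts from positions $1,\dots,d_F$ in each round $1\le u\le\min(t_0,t)$. Require two from position 1 in each forced round up to $t$.

By (6) and $\prod_{u\le W_0}(u/W_0)\ge e^{-W_0}$, the first requirement has probability at least $e^{-Ct_0}$. Each forced round contributes a further factor of at least $(\lambda/16)^2$.

When these requirements hold, every blocked round $1\le u\le t$ is a collision in the actual network. This follows by induction on $u$, since round 0 is not idle, all packets used have actually arrived, and live packets have not departed. By (a), a jam of length $t$ occurs. ∎

### 4) Proof of Lemma 3

We may assume $D_k\le n^{1/5}$, since $\overline T\ge1$. Let $f_k$ be the stationary rate per round at which HOL packets enter stage $k$. Flow balance gives $W_kf_k\le\mathbb E\Phi\le\overline T$.

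With probability at least $1/2$, at least $n/2$ nodes are empty at time 0. In that case use the coupling with $t=\lfloor n^{1/4}\rfloor$. For each round $v\in[t/4,t/2]$, consider the following events:

- At least two main packets arrive in position 1. This has probability at least $\lambda^2/64$.
- The first two of them share their first $k_0$ gaps. This has conditional probability $\prod_{i<k_0}q_i/(2-q_i)\ge(2\omega)^{-k_0}$.
- Each of the next $k-k_0$ attempts of the first packet meets a spare first attempt from position 1. By (6), this has conditional probability at least $(\lambda/16)^{k-k_0}$.

Together these have probability at least $4/D_k$, and they take the first packet to stage $k$.

Since $\mathbb Ee^{\alpha\xi_i}\le(1-\alpha W_i)^{-1}$, the choice $\alpha=1/(2H_k)$ shows that its first $k\ge1$ gaps total more than $t/2$ with probability at most $2e^{-t/(4H_k)}$. Summing over $v$ and dividing by the number of rounds gives

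$$f_k\ge\tfrac1{10}\big(4/D_k-O(n^{-1/2})\big)\ge1/(3D_k).$$

This proves the lemma. ∎

## Appendix B: Proofs of Lemmas 4 and 5

### 1) Proof of Lemma 4

Given the outcome of a round, its arrivals contribute a factor of at most $e^{2\theta}$ to $\mathbb Ee^{\theta\Delta}$. The event that a node outside $\mathcal J$ transmits therefore contributes at most $e^2\min(G',1)$. It suffices to show that, when $\mathcal J$ is alone and $G=G_{\mathcal J}$,

$$\mathbb Ee^{\theta\Delta}\le1+C\lambda-c\min(G,1).$$

Every fast transmission loses weight at least $\delta$. If $G\ge1+6/\delta$, then

$$\mathbb Ee^{\theta\Delta}\le\exp\big(2\theta-(1-e^{-\theta\delta})(G-1)\big)\le e^{-\theta}.$$

Suppose now that $G<1+6/\delta$, and let $X$ be the number of transmissions. A success loses weight at least $\rho+a$. The expected number of slow nodes that collide is at most $x_0G$. Hence

$$\mathbb E\Delta\le\lambda+\gamma\Pr(X\ge2)-a\Pr(X=1)-\delta\,\mathbb E[X;X\ge2]+\delta x_0G .$$

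Since $\mathbb E[X;X\ge2]=G-\Pr(X=1)$, Le Cam's inequality lets us replace $X$ by a Poisson variable, with error $O(G/w)$.

The difference of the two sides of (4), divided by $G$, is continuous and positive, and tends to $a$ as $G\to0$. It is thus bounded away from zero on this range. For small $x_0$ we get $\mathbb E\Delta\le\lambda-cG$.

Also $\mathbb E[\Delta^2e^{\Delta^+}]\le C(\lambda+G)$. Taylor's formula with small $\theta$ completes the proof. ∎

### 2) Basic estimates

If adapted variables $Z_t\in[0,1]$ have conditional means $z_t$, then over any fixed interval

$$\tfrac12\sum z_t-r\le\sum Z_t\le2\sum z_t+r \tag{7}$$

with probability at least $1-2e^{-r}$. This holds because the conditional means of $e^{Z_t-2z_t}$ and $e^{z_t/2-Z_t}$ are at most 1. Unless stated otherwise, $r=\ln^2n$.

Each individual estimate below fails with probability $O(n^{-100})$, once $M/\ln n$ is large. This permits union bounds over nodes and triples of times.

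Give each node an independent Bernoulli$(n^{-4})$ *coin* in every round, which decides whether it transmits if it is asleep. Put $L=\lfloor n^{1/4}\rfloor$. The following hold w.h.p.

**(F1)** In any $L+1$ consecutive rounds there are at most 200 wake-ups. The number of arrivals in these rounds exceeds the number of nodes receiving them by at most 200.

Indeed, the expected number of successful coins is $O(n^{-2})$. The excess $\xi$, computed from potential arrivals, satisfies $\mathbb En^{\xi/2}\le(1+O(n^{1/2}L^2/n^2))^n=O(1)$.

**(F2)** A node that is active throughout an $x_0$-calm interval of $\ell\ge L$ rounds delivers at least $\ell/(3M)$ packets, and its queue falls by at least $\ell/(4M)$.

Indeed, its success probability in round $t$ is at least $(1-y_t)/M$, and $\sum y_t\le\ell/50$. Apply (7) and (F1).

**(F3)** Within an $x_0$-calm interval, an active period that begins with an arrival at an empty queue lasts fewer than $L$ rounds. The nodes in such periods together hold at most 200 packets besides their HOL packets.

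This follows from (F1) and (F2).

### 3) Proof of Lemma 5

Fix a small $\eta>0$, to be chosen in terms of $x$, and then take $x'\le\eta$ sufficiently small.

*Step 1: A small set of nodes creates little contention.* Take at most $x'M$ active nodes, and drop each from the set when its active period ends. Let $G_H$ be their total transmission probability. We claim that over the next $M$ rounds

$$\sum\min(G_H,1)\le6\eta M, \tag{8}$$

except with probability exponentially small in $M$, at a rate independent of $\lambda$.

This is immediate if $j=0$. Otherwise let $\beta=\eta/4$. Give a member at stage $k<j$ the value $1-\beta^{j-k}\in[1/2,1]$, and a slow member the value 0. Let $R$ be the total value and $F$ the number of fast members. Then $R\le F\le2R$, and $R$ rises by at most 1 per round.

Suppose $R\ge\eta w$. An attempt by a fast member then fails with probability at least $2\beta$. Its expected change in value is at most

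$$\beta^{j-k}-2\beta\cdot\beta^{j-k-1}\le-\beta^j .$$

Slow members add at most $x'$ per round in expectation. So the increment $\Delta R$ has mean at most $-\beta^j\eta/2$.

If $F/w$ exceeds a large constant, at least two fast members collide, giving $\Delta R\le-\beta^j$, except with probability at most $\beta^j/4$. Otherwise $\Delta R$ has bounded second moment. In either case $\mathbb Ee^{\theta'\Delta R}\le1-2c'$, for some $\theta',c'>0$ depending only on $\eta$ and $j$.

Thus $\Psi=1+e^{\theta'(R-2\eta w)}$ has expected growth factor at most $1+o(1)$ in every round, and at most $1-c'$ when $R\ge2\eta w$. Since $\Psi\ge1$, the probability that $R\ge2\eta w$ in more than $\eta M$ of the rounds is at most

$$2\exp\big(\theta'x'M-c'\eta M+o(M)\big).$$

In the other rounds $G_H\le4\eta+x'$. This proves (8).

*Step 2: Light nodes.* Let $\mathcal J$ be the set of $s$-light nodes and $P$ the total weight of their packets. Apply (8) to the $s$-heavy nodes at the start of each window of $M$ rounds. Sleeping nodes, and nodes that wake during the window, add at most $n^{-3}+200/w$ to $G'$. So, for every subinterval $I$ of $[s,t]$,

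$$\sum_I\min(G',1)\le7\eta(|I|+M).$$

Assume inductively that $[s,u-1]$ is $x$-calm, where $u\le t$. By (F3), $a|\mathcal J|\le P\le|\mathcal J|+200$ up to time $u$. Each increment of $P$ is at most the corresponding $\Delta$. Apply Markov's inequality at level $e^{\eta M}$ to the exponential supermartingale given by Lemma 4. For all $s\le v\le v'\le u$, it yields

$$\theta\big(P(v')-P(v)\big)+c_2\sum_{[v,v')}\min(G_{\mathcal J},1)\le C_3\eta\,(v'-v+M). \tag{9}$$

Let $v$ be the last time up to $u$ at which $|\mathcal J|\le C_3\eta M/c_2$. It exists because $\mathcal J$ is empty at time $s$. After $v$ we have $\min(G_{\mathcal J},1)\ge C_3\eta/c_2$. So (9) gives $P(u)\le C\eta M$, and hence $A(u)\le C\eta M$.

The same bound on $P$ holds at all earlier times. A second use of (9) then gives $\sum_Iy\le C\eta(|I|+M)$ for every subinterval $I$ of $[s,u]$. These constants do not depend on $\eta$, so taking $C\eta\le x$ closes the induction. ∎

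## Appendix C: Proof of Lemma 6

All statements below hold w.h.p.

### 1) When nodes fall asleep

**(S1)** *If $A>x_0'M$ throughout $n^2$ consecutive rounds, then some node falls asleep in them.*

While $A>x_0'M$, each attempt fails with probability at least $x_0'/2$, and $(x_0'/2)^K\ge1/n$. Tag an active node at the start of each group of $L$ rounds. The probability that it stays active and makes fewer than $K$ attempts in the group is smaller than any power of $1/n$. So, with conditional probability at least $1/(2n)$, either it falls asleep or $A$ drops to at most $x_0'M$. There are about $n^2/L$ groups, which proves (S1).

**(S2)** *No packet that becomes HOL in an $x_1$-calm interval reaches stage $K$ within it. No node falls asleep after the first $L$ rounds of such an interval.*

Follow a packet from its entry to stage $j$ until it departs or reaches stage $K$. With $k_t$ its stage,

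$$x_1^{-(k_t-j)}\,\mathbf 1\{\text{not departed}\}\,\exp\Big(-\sum_{u<t}\frac{y_u/x_1-1}{M}\Big)$$

is a supermartingale, where the sum starts at the entry time. On an $x_1$-calm interval the sum is at most 1. The probability of reaching stage $K$ there is thus at most $e\,x_1^{K-j}=O(n^{-101})$.

Packets that are already HOL and active at the start of the interval depart or reach stage $K$ within $L$ rounds. This proves (S2).

### 2) Change of backlog over a block

Divide $[0,N)$ into $n$ *blocks* of $B$ rounds. A block contains at most $n$ wake-ups, and hence at most $2n$ instances of falling asleep. These events cut it into at most $3n+1$ pieces.

By (S1), each piece either ends within $n^2$ rounds or reaches, within $n^2$ rounds, a time $s$ with $A(s)\le x_0'M$. The number of $s$-heavy nodes cannot increase during the rest of the piece. By Lemma 5, the rest is $x_0$-calm. So only $O(n^3)$ rounds of the block have $A>x_0M$.

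In those rounds use $\mathbb Ee^{\theta\Delta}\le e^2$. In the others apply Lemma 4 to all active nodes. The total weight differs from $\Phi$ by at most $n$, and $n^3=o(\lambda B)$. By Markov's inequality, the change of backlog over a block satisfies

$$\Delta\Phi\le C_4\lambda B-c_4Y,\qquad Y=\sum_{\text{block}}y_t . \tag{10}$$

### 3) Evolution after a time with few active nodes

Suppose $A(s)\le gM$. For each node $i$ asleep at time $s$, let $Q_i$ be its queue length at that time. Put

$$h(\tau)=n^{-4}\sum_i\min(\tau,MQ_i).$$

Let $\tau(s)$ be the largest integer $\tau\le2B$ with $h(\tau)\le gM$. Then $\tau=\tau(s)\ge n^3$.

**(R1)** *The interval $[s,s+\tau]$ is $x_1$-calm.*

Assume that $[s,u-1]$ is $x_1$-calm, where $u\le s+\tau$. By (S2), a node that is $s$-heavy at time $u$ was either active at $s$, or asleep at $s$ and active ever since it woke.

Each node receives at most $4B/n$ packets in $[s,s+2B]$. By (F2), a node $i$ of the second kind therefore has a successful coin within the last $\ell_i+1$ rounds since $s$, where

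$$\ell_i=\min\big(\tau,\ 4MQ_i+16MB/n\big).$$

These windows are determined at time $s$. The expected number of successful coins in them is at most $4h(\tau)+16gM+1\le20gM+1$. By (7) with $r=gM$, there are at most $42gM$.

So at most $43gM\le x_1'M$ nodes are $s$-heavy at time $u$. Lemma 5 closes the induction.

**(R2)** *If $\tau<2B$, then $\sum y_t\ge g'\tau$ over $[s,s+\tau/4]$, where $g'=10^{-4}g$.*

Maximality of $\tau$ gives $h(\tau)\ge gM/2$. Give sleeping node $i$ the mass $\mu_i=\min(Q_i,\tau/M)$, so that $\sum_i\mu_i\ge gn^4/2$.

While at most half of this mass has woken, the expected mass that wakes in round $t$ is at least $(1-y_t)g/4$. Apply (7) to $M/\tau$ times the mass that wakes, with $r=gM/200$. It shows that mass at least $g\tau/100$ wakes in the first $\tau/8$ rounds.

By (S2) and (F2), each such node delivers at least $\mu_i/25$ packets by time $s+\tau/4$. There are thus at least $g\tau/2500$ successes. A round is a success with conditional probability at most $y_t$, so (7) gives (R2).

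### 4) Busy and quiet blocks

Call a block *busy* if $Y\ge g'B/2$, and *quiet* otherwise. For small $\lambda_0$, (10) shows that a busy block lowers $\Phi$ by at least $c_5B$, where $c_5=c_4g'/4$.

A quiet block has a time $s$ in its first half with $A(s)\le gM$ and $\tau(s)=2B$. To see this, suppose there is none, and scan the first half of the block. If $A(s)>gM$, then $y_s\ge g$, and we advance one round. Otherwise we advance $\tau(s)$ rounds and use (R2), whose interval lies within the block. This gives $Y\ge g'B/2$, a contradiction.

By (R1), the second half of a quiet block and the whole next block form an $x_1$-calm interval. By (S2), no node falls asleep in that next block.

Now consider a *stretch* of consecutive quiet blocks. Its first block raises $\Phi$ by at most $C_4\lambda B$. For a later block, let $S$ be the number of nodes asleep at its start. We claim that

$$\Delta\Phi\le C\lambda BS/n+201n . \tag{11}$$

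If $Y\ge C_4\lambda B/c_4$, this follows from (10). Otherwise, note that a node receives at most $(\lambda+y_t)/n$ packets in round $t$ in expectation. By (7), it receives at most $C\lambda B/n$ packets in the block. By (F2) and (F3), a node that is awake at the start either lowers its queue or ends with at most 201 packets. This proves (11).

There are at most $n$ wake-ups in these later blocks, and each sleeping node wakes in round $t$ with probability at least $(1-y_t)n^{-4}$. By (7), the values of $S$ sum to at most $4n/g$. Applied to a single node, (7) also shows that every node is awake after $L$ such blocks.

Summing (11), any initial part of a stretch raises $\Phi$ by at most $C_6\lambda B$. Choose $\lambda_0$ so that $C_6\lambda_0\le c_5/4$.

### 5) Completion of the proof

If there are $b\ge1$ busy blocks, there are at most $b+1$ maximal stretches. Hence

$$\Phi(N)-\Phi(0)\le-b\,c_5B+(b+1)\,c_5B/4\le-c_5B/2 .$$

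If there is no busy block, all nodes are awake from time $(L+2)B$ onwards. By that time $\Phi$ has risen by at most $C_6\lambda B$. Two cases remain.

- Some node stays nonempty from then until time $N$. By (F2), its queue falls by at least $(n-L-2)B/(4M)$, while each other queue rises by at most 201. For large $n$, this gives $\Phi(N)\le\Phi(0)-B$.
- Every node is empty at some time in this period. Then (F3) gives $\Phi(N)\le A(N)+200$, and calmness gives $A(N)\le x_1M$. The state at time $N$ is regular. ∎

## References

[1] X. Zhao and L. Dai, "To sense or not to sense: A delay perspective," arXiv:2406.02999, 2024.

[2] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, no. 3, 2000.

[3] L. Dai, "Toward a coherent theory of CSMA and Aloha," *IEEE Trans. Wireless Commun.*, vol. 12, no. 7, 2013.

[4] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

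[5] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, no. 2, 1987.

[6] L. A. Goldberg and J. Lapinskas, "Instability of backoff protocols with arbitrary arrival rates," in *Proc. ACM-SIAM SODA*, 2023; arXiv:2203.17144.

[7] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[8] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, no. 4, 1996.

[9] P. Raghavan and E. Upfal, "Stochastic contention resolution with short delays," *SIAM J. Comput.*, vol. 28, no. 2, 1998.

[10] L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, vol. 47, no. 6, 2000.

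[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[12] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.
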